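# Quadratic-Time Modules for Forest-Shaped Datalog Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The modular framework of Hu, Motik, and Horrocks computes and maintains datalog materialisations by giving some rules to hand-written algorithms and enumerating the applicable instances of all others. It leaves open which rules admit a fast algorithm and how to find one. We study this for *forest rules*, which are negation-free, use predicates of arity at most two, and have forest-shaped bodies. We call such a rule *elastic* if the program entails certain zigzag versions of it. For each elastic rule of a fixed stratified program, we construct a module that spends $O(n^2)$ time per materialisation or update, where $n$ is the number of constants. For programs consisting of forest rules, elasticity is decidable in polynomial time. Moreover, if explicit facts may use all predicates, one non-elastic rule makes materialisation at least as hard as Boolean matrix multiplication. Thus, unless Boolean matrices can be multiplied in quadratic time, the generated modules achieve quadratic time on every such program on which any algorithm does.

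## 1 Introduction

Datalog (Abiteboul, Hull, and Vianu 1995) is widely used to state recursive dependencies in graphs and ontologies. Many reasoners store all consequences of the rules and the explicit facts. This *materialisation* is usually computed by seminaïve evaluation and updated by a variant of the DRed algorithm (Gupta, Mumick, and Subrahmanian 1993). Both techniques enumerate rule instances, which can be far more numerous than the facts they derive.

Hu, Motik, and Horrocks (2019) proved that materialisation and maintenance remain correct when groups of rules, called *modules*, are handled by custom functions. They supplied functions for transitive and symmetric–transitive closure, and later for regular chain rules and sequencing (Hu, Motik, and Horrocks 2022). For rules without a custom function, their materialisation theorem guarantees that no instance is considered twice. With $n$ constants, a three-variable rule can still have $n^3$ applicable instances.

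Two lines of work reduce this cost. Decompositions of rule bodies (Zhang et al. 2023; Zhao et al. 2024) apply to arbitrary programs, but they compute the consequences of each rule separately, which for a path of two atoms is already a Boolean matrix product. Merging equivalent constants is effective for equality (Motik et al. 2015), declared equivalence relations (Nappa et al. 2019), and bidirected Dyck reachability (Chatterjee, Choudhary, and Pavlogiannis 2018), but it needs a relation that is known to be an equivalence.

The closest classification is by Koutris and Deep (2023). They show that all-pairs context-free reachability in directed graphs is at least as hard as Boolean matrix multiplication once the grammar generates a word of length at least two. Their setting has no inverse edges, so it contains no nontrivial easy cases such as symmetric–transitive closure. Carmeli, Lutz, and Przybyłko (2026) show that constraints can make hard conjunctive queries easy on data that already satisfies them. During materialisation, however, the rules are satisfied only at the end.

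In this paper we strengthen the modular materialisation and maintenance theorems by constructing modules automatically and bounding their cost. We consider *forest rules*, which are negation-free rules with forest-shaped bodies over predicates of arity at most two, and we identify a property of such rules called *elasticity*.

- In any fixed stratified program, each elastic rule can be handled in $O(n^2)$ time per materialisation or update, however many instances it has. If its head variables are at most two body atoms apart, the time is nearly linear in the size of the materialisation (Theorem 2). Symmetric–transitive closure is one special case.
- For programs of forest rules, elasticity is decidable in polynomial time (Theorem 3).
- A program of forest rules with a non-elastic rule encodes Boolean matrix multiplication, provided that explicit facts may use all predicates (Theorem 4). No choice of custom modules makes it quadratic unless that problem is quadratic too.

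The appendix contains the proofs.

## 2 Preliminaries

We use safe datalog rules with stratified negation. A *dataset* is a finite set of facts. A rule instance is *applicable* to a dataset $I$ if $I$ contains all its positive body atoms and none of its negative ones. For a rule or set of rules $M$, the set $M[I]$ consists of the heads of the applicable instances. We write $\mathsf{mat}(\Pi,E)$ for the materialisation of a program $\Pi$ on explicit facts $E$. As in the original framework, $E$ may use any predicate of $\Pi$. We fix a stratification and write $I_s$ and $I_{<s}$ for the facts of $I$ in stratum $s$ and in lower strata.

For a negation-free rule $r$, a *match* in $I$ is a substitution that maps the body of $r$ into $I$. We write $\Pi\models r$ if every dataset closed under the negation-free rules of $\Pi$ is closed under $r$. Equivalently, these rules derive the head of $r$ from its body when the variables of $r$ are read as fresh constants (Sagiv 1988).

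The *graph* of a rule has the variables as vertices and one edge for each body atom with two variable arguments. A *forest rule* is a negation-free rule with a nonempty body, with predicates of arity at most two, and whose graph has no cycles. Loops and parallel edges count as cycles. A *forest program* consists of forest rules. Constants and recursion are unrestricted, so this class covers chain rules with inverses, the equality axioms, and the usual rules for OWL 2 RL class axioms and functional properties.

If the head of a forest rule is $C(x_0,x_k)$ for distinct variables joined by a path $x_0,\dots,x_k$ in its graph, this path is the *spine* and $k$ is its *length*. Other forest rules have no spine.

Except in Theorem 3, the program is fixed. The number of constants in the program, the explicit facts, and the updates is $n$. We use a word RAM with constant-time dictionaries, which for pairs of constants can be realised by lazily initialised arrays.

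## 3 Motivation

Hu, Motik, and Horrocks handle the following rules by maintaining connected components.

$$R(x,y)\wedge R(y,z)\to R(x,z) \tag{1}$$
$$R(x,y)\to R(y,x) \tag{2}$$

The next two examples show that connected components are useful for other rules as well.

**Example 1.** Extend (1) and (2) with

$$W(x,y)\wedge W(z,y)\to R(x,z), \tag{3}$$

and let $E=\{W(a_i,b_j)\mid 1\le i,j\le N\}$. Rule (3) has $N^3$ applicable instances, so enumerating them cancels the gain from the custom module. Taken alone, (3) multiplies a matrix by its transpose. Together with (1), however, it derives $R(a,c)$ whenever $a$ and $c$ are joined by a zigzag of alternately forward and backward $W$-facts. We may therefore evaluate the zigzag version of (3), which requires only a spanning forest of the bipartite graph of $W$.

**Example 2.** Consider the rules

$$A(x,y)\wedge B(y,z)\to C(x,z),\qquad A(x,y)\wedge C(x,z)\to B(y,z). \tag{4}$$

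None of the three relations need be symmetric or transitive. Nevertheless, for each fixed $z$, facts travel along $A$ in both directions, as in symmetric datalog (Egri, Larose, and Tesson 2007). Propagating along a spanning forest of $A$ takes $O(n)$ steps per $z$, and so $O(n^2)$ steps overall.

In both cases a rule is replaced with a stronger rule that is cheaper to evaluate, and the rest of the program justifies the replacement.

## 4 Framework

We keep the outline of the algorithms of Hu, Motik, and Horrocks (2019; 2022), and their idea of specifying a function by bounds on its output. The rules of each stratum, recursive or not, are partitioned into modules. Each module has functions $\mathsf{Add}$ and $\mathsf{Del}$, which may keep state. They are told which facts over the module's predicates have changed since the previous call, and all sets are updated in place. The loops below cost a constant per added or deleted fact, which we do not charge to the modules.

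### 4.1 Computing the Materialisation

Let $I^*$ be the materialisation being computed. To exploit Example 1, a module must be allowed to return facts that its own rules do not derive.

**Definition 1.** Function $\mathsf{Add}$ *covers* a module $M$ of stratum $s$ if each call $\mathsf{Add}(I)$ with $I^*_{<s}\subseteq I\subseteq I^*$ returns a set $J$ of facts of stratum $s$ such that $M[I\cup J]\subseteq I\cup J\subseteq I^*$.

In particular, a function that computes the least closure of $I$ under $M$ covers $M$. Seminaïve evaluation does so throughout Algorithm 1 while considering each instance at most once.

```
Algorithm 1: Materialise(Π, E)
  I := ∅
  for each stratum s in increasing order do I := Close(s, I ∪ E_s)

function Close(s, I)
  repeat
    for each module M of stratum s do I := I ∪ Add_M(I)
  until a whole pass leaves I unchanged
  return I
```

### 4.2 Incremental Updates

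Algorithm 2 turns $I=\mathsf{mat}(\Pi,E)$ into $I^*=\mathsf{mat}(\Pi,E')$, where $E'=(E\setminus E^-)\cup E^+$. Set $D$ holds deleted and overdeleted facts, and $A$ holds facts added to lower strata. Set $S$ is any subset of $I^*$ known before overdeletion starts in the stratum. It may be empty, or it may be obtained from nonrecursive counters (Hu, Motik, and Horrocks 2018). Rederivation is done by the first call to each $\mathsf{Add}$.

**Definition 2.** Function $\mathsf{Del}$ *covers* a module $M$ of stratum $s$ if it returns only facts of $I_s$, and the following holds after each call $\mathsf{Del}(D,A)$. If an instance of a rule of $M$ is applicable to $I$ and has a positive body atom in $D$ or a negative one in $A$, then its head is in $D\cup S$ or has been returned during this update.

```
Algorithm 2: Update(Π, E, I, E⁻, E⁺)
  E' := (E \ E⁻) ∪ E⁺;  I' := ∅
  for each stratum s in increasing order do
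    A := I' \ I;  D := (I_<s \ I') ∪ ((E \ E')_s \ S)
    repeat
      for each module M of stratum s do D := D ∪ (Del_M(D, A) \ S)
    until a whole pass leaves D unchanged
    I' := Close(s, I' ∪ (I_s \ D) ∪ E'_s)
```

The standard steps of DRed cover any module.

**Theorem 1.** *If all functions cover their modules, then Algorithm 1 computes $\mathsf{mat}(\Pi,E)$ and Algorithm 2 computes $\mathsf{mat}(\Pi,E')$.*

## 5 Elastic Rules

We now make the zigzags of Section 3 precise. Let $r\in\Pi$ be a forest rule with head $C(x_0,x_k)$ and spine $x_0,\dots,x_k$. For a dataset $K$ and $1\le j\le k$, let

$$Q_j=\{(\sigma(x_{j-1}),\sigma(x_j))\mid \sigma\text{ is a match of }r\text{ in }K\}.$$

For $m\in\mathbb N^k$, define positions $p_0,\dots,p_L$ as follows. Start at $0$. For $j=1,\dots,k$, step from $j-1$ to $j$, and then step back to $j-1$ and forward to $j$ a further $m_j$ times. For example, $m=(1,0)$ gives $0,1,0,1,2$.

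The *stretched rule* $r^m$ has $L$ copies of the body of $r$. Their variables are disjoint, except that copies $\ell$ and $\ell+1$ share $x_{p_\ell}$. The head applies $C$ to $x_0$ of the first copy and $x_k$ of the last. Thus $r^m$ is a forest rule with a spine of length $L$, and $r^m[K]$ contains $C(a,c)$ exactly when

$$(a,c)\in Q_1(Q_1^{-1}Q_1)^{m_1}\cdots Q_k(Q_k^{-1}Q_k)^{m_k}, \tag{5}$$

where juxtaposition denotes composition of relations.

**Definition 3.** A forest rule $r\in\Pi$ is *elastic* in $\Pi$ if it has no spine, or if there is an index $i$, called a *pivot*, such that $\Pi\models r^m$ for all $m$ with $m_i=0$.

Rules with a spine of length one are always elastic. By (5), so are all rules of Examples 1 and 2, as well as the replacement and functionality rules when equality is axiomatised as symmetric and transitive. The following rules are elastic even on their own:

$$R(x,y)\wedge R(x,z)\to R(y,z),\qquad R(x,y)\wedge R(x',y)\wedge R(x',y')\to R(x,y').$$

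The first makes $R^{-1}R$ a transitive subrelation of $R$, and the second gives $R(R^{-1}R)^*\subseteq R$. Rule (1) is not elastic on its own.

For an elastic rule with pivot $i$, let $r^*[K]$ be the union of $r^m[K]$ over all $m$ with $m_i=0$. For a rule without a spine, let $r^*[K]=r[K]$. Taking this union replaces each $Q_j$ with $j\ne i$ by its difunctional closure $Q_j(Q_j^{-1}Q_j)^*$ (Riguet 1948). The closure depends only on the connected components of $Q_j$, seen as a bipartite graph. A spanning forest is thus a sparse certificate for it, in the sense of Eppstein et al. (1997).

The module for $r$ stores a set $K$ of facts and the set $O=r^*[K]$. To maintain $O$, it uses a directed graph $G$ with vertices $a_j^-$ and $a_j^+$ for each constant $a$ of $K$ and each $1\le j\le k$. The arcs are

- $a_j^+\to a_{j+1}^-$ for $j<k$, and
- for each $j\ne i$, both orientations of the edges of a spanning forest of $\{\{a_j^-,b_j^+\}\mid(a,b)\in Q_j\}$.

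The module also stores the least set $H$ of vertex pairs satisfying

$$\begin{aligned}
(a,b)\in Q_i&\ \Rightarrow\ (a_i^-,b_i^+)\in H,\\
(u,v)\in H\text{ and }u'\to u&\ \Rightarrow\ (u',v)\in H,\\
(u,v)\in H\text{ and }v\to v'&\ \Rightarrow\ (u,v')\in H.
\end{aligned}\tag{6}$$

Then $O=\{C(a,c)\mid(a_1^-,c_k^+)\in H\}$. The appendix gives a faster representation for short spines.

Deletion works on *parts* of $K$. If $r$ has no constants or nullary atoms and its graph is connected, the parts are the connected components of $K$, where facts that share a constant are adjacent. Otherwise $K$ is a single part.

```
Algorithm 3: Add_r(I)
  J := the facts of O \ I that were overdeleted since the previous call
  while some F ∈ (I ∪ J) \ K has a predicate from the body of r do
    insert F into K and update O
    add to J each new fact of O that is not in I
  return J

Algorithm 4: Del_r(D, A)
  J := ∅
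  for each part P of K that contains a fact of D do
    move r*[P] from O to J, and discard P with its auxiliary data
  return J
```

**Theorem 2.** *Let $\Pi$ be a fixed stratified program. Give any number of its elastic rules a module each, implemented by Algorithms 3 and 4, and assume that the other modules are covered. Then the new modules are covered too, so Algorithms 1 and 2 are correct. In one run of either algorithm, the new modules take $O(n^2)$ time in total. A module whose rule has no spine, or a spine of length at most two, takes $O(|I|+|I'|+n\log n)$ time, where $I$ and $I'$ are the materialisations before and after the run.*

Only the remaining rules, which may use negation, cycles, and any arity, need to have their instances enumerated. The elastic rules can be found automatically.

**Theorem 3.** *Given a forest program $\Pi$ and a rule $r\in\Pi$, one can decide whether $r$ is elastic in $\Pi$, and find a pivot if there is one, in time polynomial in the size of $\Pi$.*

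For an arbitrary program, applying this test to its forest rules gives a sufficient condition, because adding rules preserves elasticity.

## 6 Non-Elastic Rules

We finally show that elasticity accounts for all quadratic forest programs, unless Boolean matrix multiplication is quadratic. In *online* multiplication (Henzinger et al. 2015), the columns of the second matrix arrive one by one, and each column of the product must be output before the next column arrives.

**Theorem 4.** *Let $\Pi$ be a fixed forest program.*

1. *If all rules are elastic in $\Pi$, then materialisation and each update take $O(n^2)$ time. Materialisation followed by $u$ single-fact insertions takes $O(n^2+u)$ time in total.*
2. *Otherwise, materialisation and each update take $O(n^3)$ time, and there is a constant $c$ with the following properties.*
   - *If $\mathsf{mat}(\Pi,E)$ can be computed in time $T(n)$ for all $E$ with at most $n$ constants, then $N\times N$ Boolean matrices can be multiplied in time $T(cN)+O(N^2)$.*
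   - *If the materialisation can be computed and explicitly maintained under $n^2$ single-fact insertions in total time $T(n)$, then the same bound holds for online multiplication. This is also true for deletions in place of insertions.*

Hence, unless Boolean matrices can be multiplied in $O(N^2)$ time, a forest program can be materialised in $O(n^2)$ time exactly when all its rules are elastic. The analogous statement for insertion sequences needs only the weaker assumption that online multiplication is not quadratic. Under the hypothesis that Boolean matrix multiplication has no truly subcubic combinatorial algorithm, the exponent three in the second case is optimal for combinatorial algorithms.

Like Koutris and Deep (2023), we place the two matrices on two edges of a path. The new difficulty is that rules with inverses can move back and forth between the matrices and derive false entries of the product. We prevent this by first stretching the rule until two of its atoms admit no further zigzag.

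## 7 Conclusion

We have shown that quadratic modules can be generated for all elastic rules and combined with arbitrary stratified rules. Within forest programs, the condition is decidable in polynomial time and is necessary for quadratic materialisation, unless Boolean matrix multiplication is quadratic.

These are worst-case results, and we have not evaluated them empirically. Seminaïve evaluation may be faster for long spines on sparse data, and discarding a whole part may overdelete more facts than DRed does. We also leave open the classification of programs with cyclic bodies or higher arities.

## References

Abiteboul, S.; Hull, R.; and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.

Carmeli, N.; Lutz, C.; and Przybyłko, M. 2026. Let's play tag: Linear time evaluation of conjunctive queries under TGD constraints. arXiv:2603.18709.

Chatterjee, K.; Choudhary, B.; and Pavlogiannis, A. 2018. Optimal Dyck reachability for data-dependence and alias analysis. *POPL*.

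Chaudhuri, S., and Vardi, M. Y. 1997. On the equivalence of recursive and nonrecursive datalog programs. *JCSS* 54(1).

Dowling, W. F., and Gallier, J. H. 1984. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming* 1(3).

Egri, L.; Larose, B.; and Tesson, P. 2007. Symmetric datalog and constraint satisfaction problems in logspace. *LICS*.

Eppstein, D.; Galil, Z.; Italiano, G. F.; and Nissenzweig, A. 1997. Sparsification: A technique for speeding up dynamic graph algorithms. *JACM* 44(5).

Gupta, A.; Mumick, I. S.; and Subrahmanian, V. S. 1993. Maintaining views incrementally. *SIGMOD*.

Henzinger, M.; Krinninger, S.; Nanongkai, D.; and Saranurak, T. 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*.

Hu, P.; Motik, B.; and Horrocks, I. 2018. Optimised maintenance of datalog materialisations. *AAAI*.

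Hu, P.; Motik, B.; and Horrocks, I. 2019. Modular materialisation of datalog programs. *AAAI*. arXiv:1811.02304.

Hu, P.; Motik, B.; and Horrocks, I. 2022. Modular materialisation of Datalog programs. *Artificial Intelligence* 308:103726.

Koutris, P., and Deep, S. 2023. The fine-grained complexity of CFL reachability. *POPL*. arXiv:2308.09284.

Motik, B.; Nenov, Y.; Piro, R.; and Horrocks, I. 2015. Combining rewriting and incremental materialisation maintenance for datalog programs with equality. *IJCAI*.

Nappa, P.; Zhao, D.; Subotić, P.; and Scholz, B. 2019. Fast parallel equivalence relations in a Datalog compiler. *PACT*.

Riguet, J. 1948. Relations binaires, fermetures, correspondances de Galois. *Bull. Soc. Math. France* 76.

Sagiv, Y. 1988. Optimizing datalog programs. In *Foundations of Deductive Databases and Logic Programming*.

Yannakakis, M. 1981. Algorithms for acyclic database schemes. *VLDB*.

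Zetzsche, G. 2016. The complexity of downward closure comparisons. *ICALP*. arXiv:1605.03149.

Zhang, X.; Hu, P.; Nenov, Y.; and Horrocks, I. 2023. Enhancing Datalog reasoning with hypertree decompositions. *IJCAI*.

Zhao, H.; Deep, S.; Koutris, P.; Roy, S.; and Tannen, V. 2024. Evaluating Datalog over semirings: A grounding-based approach. *PODS*.

## A Appendix

### A.1 Proof of Theorem 1

We use induction on the stratum $s$. Suppose that $\mathsf{Close}$ receives a subset of $I^*$ that contains $I^*_{<s}$ and the explicit facts of stratum $s$. By Definition 1, the set stays within $I^*$, so the loop terminates. After the last pass, the set is closed under all rules of the stratum, so it contains $I^*_s$. This proves the statement for Algorithm 1.

For Algorithm 2, it remains to show that $I_s\setminus D\subseteq I^*$ after overdeletion. Take $F\in I_s\setminus D$, and argue by induction on the round in which naïve evaluation derives $F$ from $E$. We may assume $F\notin S$. If $F\in E$, the initialisation of $D$ gives $F\in E'$.

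Otherwise, $F$ is the head of an instance applicable to $I$ whose positive body atoms are derived earlier. By Definition 2 applied to the last pass, this instance has no positive body atom in $D$ and no negative body atom in $A$. Its positive atoms from lower strata lie in $I_{<s}\setminus D\subseteq I^*$, and those from stratum $s$ lie in $I^*$ by induction. Its negative atoms belong to lower strata and lie outside $I\cup A$, hence outside $I^*$. Thus $F\in I^*$. ∎

### A.2 Proof of Theorem 2

The first claim is an incremental form of semijoin reduction (Yannakakis 1981).

**Claim 1.** *For a forest rule, the relations $Q_j$ and the sets $V_y=\{\sigma(y)\mid\sigma\text{ is a match in }K\}$ can be maintained under insertions in total time $O(|K|)$. Moreover, $a_0,\dots,a_k$ are the spine values of a match exactly when $(a_{j-1},a_j)\in Q_j$ for all $j$.*

*Proof.* For an edge $e=\{y,z\}$ of the rule's graph, let $U_{y,e}$ contain the values of $y$ in the matches of $e$ together with all atoms on the side of $z$. Then $a\in U_{y,e}$ exactly when some fact matches $e$ with $y\mapsto a$ and $z\mapsto b$, where $b$ satisfies the atoms whose only variable is $z$ and belongs to $U_{z,e'}$ for every other edge $e'$ at $z$.

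The sets $Q_j$ and $V_y$ have definitions of the same form. These also use flags stating that the other trees of the graph and the variable-free atoms have matches. Every definition is a Horn rule with a body atom that contains all its variables. There are therefore $O(|K|)$ relevant ground clauses. We create each when that atom first holds, and we propagate by counting unsatisfied premises (Dowling and Gallier 1984).

For the second statement, choose a match for each pair $(a_{j-1},a_j)$. The subtrees hanging off different spine variables are disjoint, so their assignments can be combined into one match. The converse is immediate. ∎

**Claim 2.** *Set $O=r^*[K]$ can be maintained under insertions in total time $O(n^2)$. If $r$ has no spine or $k\le2$, time $O(|K|+|O|+n\log n)$ suffices.*

*Proof.* Without a spine, $O$ is given by a flag, a set $V_y$, or a product of two such sets. For $k=1$, it is given by $Q_1$. Claim 1 settles these cases.

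In general, we add a new pair of $Q_j$ to the spanning forest if it joins two components. Relabelling the smaller component costs $O(n\log n)$ in total. For $j\ne i$, vertex $a_j^-$ reaches $b_j^+$ exactly when $(a,b)\in Q_j(Q_j^{-1}Q_j)^*$. Arcs between layers only increase $j$, and layer $i$ has no internal arcs. By (6), $(a_1^-,c_k^+)\in H$ holds exactly when some $(b,d)\in Q_i$ is such that $a_1^-$ reaches $b_i^-$ and $d_i^+$ reaches $c_k^+$. By (5), this means $C(a,c)\in r^*[K]$.

When a pair enters $H$, we scan the arcs into its first vertex and out of its second. When an arc appears, we scan the pairs to which it applies. Each combination of an arc and a vertex is examined a bounded number of times. Since $G$ only grows and has $O(n)$ vertices and $O(n)$ arcs, the total time is $O(n^2)$.

Now let $k=2$ and, by symmetry, let the pivot be $2$. For each component of $Q_1$, store the list $X$ of its left constants and the set $Z$ of the $Q_2$-successors of its right constants. Then $O$ corresponds to the disjoint union of the products $X\times Z$. After each insertion, process the new pairs of $Q_1$ before those of $Q_2$, so that each pair of $Q_2$ finds a component with nonempty $X$.

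A new left constant starts a component with $Z=\emptyset$, and a new right constant joins the component of its neighbour. When a pair of $Q_2$ adds a new element $c$ to $Z$, output $X\times\{c\}$. To merge two components, scan $Z$ and $Z'$ and output $X\times(Z'\setminus Z)$ and $X'\times(Z\setminus Z')$.

All outputs are new. A scanned element outside $Z\cap Z'$ yields at least one output. A scanned element of $Z\cap Z'$ decreases the total size of the sets $Z$, which grows by at most $|Q_2|$ overall. The bound follows. ∎

**Claim 3.** *Algorithms 3 and 4 cover $\{r\}$.*

*Proof.* By (5), $r[K]\subseteq r^*[K]$. Since $I^*$ is closed under the negation-free rules of $\Pi$, elasticity gives

$$K\subseteq I^*\ \Longrightarrow\ r^*[K]\subseteq I^*. \tag{7}$$

We maintain the invariant that, at each call $\mathsf{Add}_r(I)$, we have $K\subseteq I$ and every fact of $O\setminus I$ has been overdeleted since the previous call. This holds initially, when $K=O=\emptyset$. By (7), the call keeps $K$, $O$, and $J$ within $I^*$. On return, $K$ contains exactly the facts of $I\cup J$ over the body predicates, and $O\subseteq I\cup J$. Hence

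$$r[I\cup J]=r[K]\subseteq O\subseteq I\cup J,$$

as Definition 1 requires. The invariant then holds at the next call in the same run.

At the start of an update, $K$ contains exactly the facts of the old materialisation $I$ over the body predicates, and $O\subseteq I_s$. Every match of $r$ or of a stretched rule lies within one part, so $O$ is the disjoint union of the sets $r^*[P]$. Algorithm 4 therefore preserves $O=r^*[K]$. If an applicable instance has a body atom in $D$, its part is discarded and its head is returned. This is Definition 2. After overdeletion, $K\subseteq I\setminus D$ and $O\subseteq(I_s\setminus D)\cup D$, which restores the invariant. ∎

Correctness now follows from Theorem 1, and the bounds for Algorithm 1 follow from Claim 2. Maintaining the parts costs a further $O(n\log n)$.

In Algorithm 2, all deletions from a module precede all insertions. Each stored item belongs to one part and is discarded at most once, so deletion takes time linear in the size of the old structure and the number of reported changes. Parts do not interact, so what remains is the state obtained by inserting the surviving facts in their original order. Claim 2 thus bounds the subsequent insertions too. At the end $K\cup O\subseteq I'$, which gives both bounds. ∎

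### A.3 Proof of Theorem 3

Fix a forest program $\Pi$ and a rule $r\in\Pi$ with spine $x_0,\dots,x_k$. Call the constants that do not occur in $\Pi$ *nodes*. The graph of a dataset has its nodes as vertices and one edge for each fact with two node arguments. A *homomorphism* fixes the constants of $\Pi$, maps nodes to nodes, and maps facts to facts. Homomorphisms map proof trees to proof trees.

Let $\beta$ and $\beta^m$ be the bodies of $r$ and $r^m$, with variables read as nodes. Let $y_0,\dots,y_L$ be the spine of $r^m$. Sending each copy of a variable to its original is a homomorphism $\pi:\beta^m\to\beta$ with $\pi(y_\ell)=x_{p_\ell}$.

We use the standard unfolding of proofs (see Chaudhuri and Vardi 1997). To a proof tree of a fact $F$ from a dataset $E$, we assign a dataset $T$, a fact $\hat F\in\mathsf{mat}(\Pi,T)$, and a homomorphism $h:T\to E$ with $h(\hat F)=F$.

- At a leaf, obtain $\hat F$ by replacing each occurrence of a node in $F$ with a fresh node, and let $T=\{\hat F\}$.
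- At a rule instance $\rho\sigma$, take the union of the children's datasets, with disjoint nodes. For each variable $z$ such that $\sigma(z)$ is a node, merge into one node $\hat z$ all nodes at the positions of $z$ in the children's distinguished facts. For other variables, let $\hat z=\sigma(z)$. Obtain $\hat F$ by applying $z\mapsto\hat z$ to the head of $\rho$.

Merged nodes have equal images, so $h$ is well defined. By induction, the graph of $T$ is a forest. Indeed, it arises from the graph of $\rho$, restricted to the variables mapped to nodes, by replacing each edge with a forest attached at two nodes. If these two nodes coincide, the edge is contracted. All other forests are attached at one node at most, so no cycle is created.

The *word* of a walk in $\beta$ has one letter $j$ for each step from $x_j$ to $x_{j-1}$, and no other letters. Consider a proof tree from $\beta$ with $\hat F=P(s,t)$. If $s$ and $t$ are nodes connected in $T$, the *trace* of the proof tree is the word of the image under $h$ of the path from $s$ to $t$. Otherwise the proof tree is *loose*. It *supports* $m$ if it is loose or its trace has $w_m=1^{m_1}\cdots k^{m_k}$ as a subsequence.

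**Claim 4.** *$\Pi\models r^m$ holds exactly when some proof tree of $C(x_0,x_k)$ from $\beta$ supports $m$.*

*Proof.* Suppose that $\Pi\models r^m$. Take a proof tree of $C(y_0,y_L)$ from $\beta^m$ and apply $\pi$. The resulting proof tree has the same $T$, with homomorphism $\pi\circ h$. If it is not loose, $h$ maps the path from $s$ to $t$ to a walk from $y_0$ to $y_L$ in the forest $\beta^m$. This walk contains the steps from $y_{\ell-1}$ to $y_\ell$, for $\ell=1,\dots,L$, in that order. Their images under $\pi$ spell $w_m$.

Conversely, take a proof tree that supports $m$, with $\hat F=C(s,t)$. It suffices to find a homomorphism from $T$ to $\beta^m$ with $s\mapsto y_0$ and $t\mapsto y_L$. If the proof tree is loose, use $h$ to map the component of $s$ into the first copy of $\beta$ and everything else into the last copy.

Otherwise, let $s=u_0,\dots,u_q=t$ be the path in $T$, and choose steps of its image that spell $w_m$. After a chosen step with letter $j$, the walk is at $x_{j-1}$. The next chosen step starts at some $x_{j'}$ with $j'\ge j$, so in between the walk visits $x_{j-1},\dots,x_{j'}$ in order. The same reasoning applies before the first chosen step and after the last. Hence there are indices $0=a_0<\dots<a_L=q$ with $h(u_{a_\ell})=x_{p_\ell}$.

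Split $T$ into $L$ blocks. Block $\ell$ receives the path edges between $u_{a_{\ell-1}}$ and $u_{a_\ell}$. For each $a$ with $a_{\ell-1}<a\le a_\ell$, it also receives all facts off the path that mention a node of the tree hanging at $u_a$, including $u_a$ itself. Block 1 receives all remaining facts.

The only nodes shared by blocks are the nodes $u_{a_\ell}$, shared by blocks $\ell$ and $\ell+1$. Use $h$ to map block $\ell$ into copy $\ell$ of $\beta$. These maps agree because copies $\ell$ and $\ell+1$ share $x_{p_\ell}=h(u_{a_\ell})$. ∎

**Claim 5.** *One can construct in polynomial time a context-free grammar such that $\Pi\models r^m$ holds exactly when $w_m$ is a subsequence of a generated word.*

*Proof.* Let $J=\mathsf{mat}(\Pi,\beta)$. It has polynomially many facts, and it can be computed in polynomial time by repeatedly forming and composing the relations of Claim 1.

The grammar has a nonterminal $\Omega$ that generates all words over $\{1,\dots,k\}$. For each binary fact $F=P(u,v)$ in $J$, it has nonterminals $[F]^+$ and $[F]^-$ for the two directions of traversal. If $u$ or $v$ is a constant of $\Pi$, both rewrite to $\Omega$. Otherwise, the productions are as follows.

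- If $F\in\beta$, then $[F]^+$ and $[F]^-$ rewrite to the words of the steps from $u$ to $v$ and from $v$ to $u$, respectively.
- Consider an instance $\rho\sigma$ with head $F$ and body in $J$, where $\rho$ has no spine. Both nonterminals rewrite to the empty word if the head of $\rho$ repeats a variable, and to $\Omega$ otherwise.
- Consider such an instance where $\rho$ has spine atoms $g_1,\dots,g_d$. Then $[F]^+$ rewrites to $[g_1\sigma]^{\pm}\cdots[g_d\sigma]^{\pm}$, with sign $+$ exactly for the atoms that point along the spine. Nonterminal $[F]^-$ rewrites to the reversed sequence with opposite signs.

In the last case, a proof tree is loose exactly when the proof tree of some spine atom is loose. If none is, its path is the concatenation of the paths of the spine atoms. Atoms off the spine have proof trees because they belong to $J$, and they do not affect the path.

Induction on proof trees and on derivations now shows the following. If $F$ has a loose proof tree, every word is a subsequence of a word generated by $[F]^+$. Otherwise, $[F]^+$ generates exactly the traces of the proof trees of $F$. By Claim 4, the start symbol $[C(x_0,x_k)]^+$ has the required property.

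The last case may give exponentially many productions. By Claim 1, however, the spine values of the matches of $\rho$ in $J$ are exactly the sequences whose consecutive pairs lie in the relations $Q_\ell$ of $\rho$. We can thus generate each right-hand side one atom at a time. This uses one auxiliary nonterminal for each rule, direction, spine position, and pair of endpoint values, so the grammar has polynomial size. ∎

By Claim 5, index $i$ is a pivot exactly when each word in $1^*\cdots(i-1)^*(i+1)^*\cdots k^*$ is a subsequence of a generated word. Given a context-free grammar and letters $b_1,\dots,b_d$, one can decide in polynomial time whether each word in $b_1^*\cdots b_d^*$ is a subsequence of a generated word (Zetzsche 2016, Theorem 6.1 of the arXiv version). We apply this test for each $i$. ∎

### A.4 Proof of Theorem 4

Suppose that all rules are elastic. Theorem 2 bounds each run. Since $\Pi$ has no negation, insertions never cause a part to be discarded, so Claim 2 bounds a whole sequence of insertions. This proves part 1.

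For a non-elastic rule, choose any $i$ and replace the spanning forests in $G$ with the arcs $a_j^-\to b_j^+$ for all $(a,b)\in Q_j$ with $j\ne i$. By Claim 1, the module then maintains $O=r[K]$, and the proof of Claim 3 applies with $r$ in place of $r^*$. There are $O(n^2)$ arcs, so each run takes $O(n^3)$ time.

For the reductions, fix a non-elastic rule $r$. Let $e_j$ be the $j$th unit vector, and let $\mathcal U=\{m\mid\Pi\models r^m\}$.

**Claim 6.** *There are $m\in\mathcal U$ and $i<j$ such that $m+e_i\notin\mathcal U$ and $m+e_j\notin\mathcal U$.*

*Proof.* By Claim 4, $\mathcal U$ contains $0$ and is closed under decreasing coordinates. Call $j$ *blocked* at $m\in\mathcal U$ if $m+e_j\notin\mathcal U$. A blocked coordinate stays blocked at all larger vectors of $\mathcal U$.

Starting at $0$, visit the coordinates cyclically and increment each one that is not blocked. If two coordinates are never blocked together, then all but at most one grow without bound. Since $\mathcal U$ is closed under decreasing coordinates, $r$ is then elastic, a contradiction. ∎

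Fix such $m$, $i$, and $j$. On the spine of $\beta^m$, choose an atom $f$ linking $y_{p-1}$ to $y_p$ such that $\pi$ maps these nodes to $x_{i-1}$ and $x_i$. Likewise, choose $g$ linking $y_{q-1}$ to $y_q$ with images $x_{j-1}$ and $x_j$. Then $p<q$.

Given $N\times N$ Boolean matrices $X$ and $Y$, define a dataset $E(X,Y)$ as follows.

- Take $N$ copies of $\beta^m\setminus\{f,g\}$ with disjoint nodes, and write $v^a$ for node $v$ in copy $a$.
- Whenever $X[a,b]=1$, add a copy of $f$ linking $y_{p-1}^a$ to $y_p^b$.
- Whenever $Y[b,d]=1$, add a copy of $g$ linking $y_{q-1}^b$ to $y_q^d$.

This dataset has $O(N)$ constants and can be built in $O(N^2)$ time. Erasing superscripts is a homomorphism to $\beta^m$.

**Claim 7.** *$C(y_0^a,y_L^d)\in\mathsf{mat}(\Pi,E(X,Y))$ holds exactly when $X[a,b]=Y[b,d]=1$ for some $b$.*

*Proof.* Suppose that $b$ exists. Removing $f$ and $g$ splits the tree of $\beta^m$ that contains the spine into three pieces. Map these, in spine order, into copies $a$, $b$, and $d$, and map all other nodes into copy 1. This is a homomorphism to $E(X,Y)$, so the fact follows from $\Pi\models r^m$.

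Conversely, take a proof tree of the fact and map it through $\beta^m$ to $\beta$. By Claims 4 and 6, the image supports neither $m+e_i$ nor $m+e_j$. In particular it is not loose, so its path yields a walk from $y_0^a$ to $y_L^d$ in $E(X,Y)$.

Suppose that the image of this walk in $\beta^m$ crosses $f$ backwards. Before that crossing, it has traversed spine edges $1,\dots,p$ forwards and in order. Afterwards, it traverses edges $p,\dots,L$ forwards and in order. Together these forward steps spell $w_m$, with letters at most $i$ in the first group and letters at least $i$ in the second. The backward crossing inserts one more letter $i$ between the groups. The proof tree therefore supports $m+e_i$, a contradiction.

For the same reason, the walk never crosses $g$ backwards. As $\beta^m$ is a forest, the walk crosses $f$ exactly once and later crosses $g$ exactly once. Superscripts change only at these crossings, so they are $a$, then some $b$, and then $d$. The two facts used show that $X[a,b]=Y[b,d]=1$. ∎

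By Claim 7, the product of $X$ and $Y$ can be read from one materialisation in $O(N^2)$ time. For online multiplication, start with the all-zero matrix in place of $Y$. When column $d$ arrives, insert the copies of $g$ for its ones, and look up the $N$ facts $C(y_0^a,y_L^d)$. For deletions, start with the all-one matrix and delete the copies for the zeros instead. Either way, at most $N^2$ updates and $N^2$ lookups are made. ∎
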